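# Tuning Sleep Statements for Timed Opacity Is NEXP^NP-Complete under a Common Positive Jitter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The execution time of a program can reveal whether it took a secret branch. André and Sun model a program as a finite control-flow graph in which an ordinary instruction lasts between $0$ and $\epsilon$, and `sleep(f)` between $f$ and $f+\epsilon$. They suggest closing leaks by adjusting the sleeps. We ask whether one can decide if this is possible: do some parameter values, subject to given linear constraints, give secret and non-secret executions the same set of durations? These programs are one-clock parametric timed automata, a class in which the question is undecidable in general and known to be decidable for a single integer parameter. We prove that, when the common jitter $\epsilon$ is positive, the question is decidable for any number of integer parameters or of rational parameters, and is $\mathrm{NEXP}^{\mathrm{NP}}$-complete. If a solution exists, there is one with at most doubly exponential numerators and denominator. Doubly exponential sleeps are sometimes unavoidable.

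## 1 Introduction

A system is *fully opaque* if its total execution time never tells an attacker whether a private location was visited. André and Sun [AS19] introduced this notion for parametric timed automata (PTAs). To apply it to Java programs, they gave every statement the same timing uncertainty $\epsilon$, which we call the *jitter*. They proposed to repair a leaking program by changing the arguments of its `sleep` statements, which leaves its control flow intact.

Later work is discouraging about such repairs. The existence of fully opaque parameter values is undecidable for L/U-PTAs [ALMS22], and even for PTAs with one clock [AAL24]. However, these results concern automata that may combine perfectly exact delays with intervals of unrelated parametric widths. The programs of [AS19] with $\epsilon>0$ can do neither. This raises a question that does not seem to have been asked:

> *If all statements share one positive jitter, can we decide whether tuning the sleeps can make a program fully opaque?*

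We show that we can. Programs may have arbitrary loops and any number of parameters. A parameter may occur in several statements, and the parameters, including $\epsilon$, may be subject to linear constraints given in the input. For both integer and rational parameters, we prove the following.

1. If there is a solution with $\epsilon>0$, there is one with exponentially many bits (Theorem 1). For a fixed number of parameters, polynomially many bits suffice.
2. The problem is $\mathrm{NEXP}^{\mathrm{NP}}$-complete (Theorems 2 and 3). It is already hard when the constraints fix $\epsilon=1$.
3. Some programs can be repaired only with doubly exponential sleeps (Corollary 1).

The decision procedure cannot simply compute the set of solutions as a union of polyhedra, since this set need not be one (Example 1). Instead, we compress an arbitrary solution into a small one. Durations that are hidden by short paths stay hidden because we preserve the relevant differences exactly. The other durations are pushed into the region where the accumulated jitter of some loop hides everything.

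**Outline.** Section 2 discusses earlier work. Section 3 fixes the model, and Section 4 states the problem. Section 5 proves decidability and the upper bounds, and Section 6 proves the lower bounds. Section 7 concludes.

## 2 Related works

Opacity of timed automata is undecidable when the attacker observes timed traces [Cas09]. When only the execution time is observed, it is decidable [ALMS22], and Dépernet and Lefaucheux recently proved it coNEXPTIME-complete [DL26]. These results concern automata without parameters.

The closest work is that of André, Arcile and Lefaucheux [AAL24], on one-clock PTAs with integer parameters. They prove that the existence of a fully opaque valuation is decidable for one parameter and undecidable for sufficiently many. They also decide, for any number of parameters, the existence of a valuation with *at least one* opaque execution time. Our programs form a subclass of one-clock PTAs. For this subclass we remove the bound on the number of parameters, allow rational values, and determine the exact complexity. We know of no earlier decidability result for full opacity that allows loops and an unbounded number of parameters.

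Program transformations against timing channels go back at least to Agat [Aga00]. They rewrite the code, whereas we only choose numbers. In robust verification, uniform imprecision has been studied for safety, with fixed constants and a sufficiently small perturbation [Pur00, DDMR08]. Here the constants are unknown and two sets of durations are compared.

Several of our tools have precedents. Frank and Tardos [FT87] replace a vector by a small one that gives the same sign to all small linear forms. This is not enough here, because the forms that matter grow with the vector. Building a solution one order of magnitude at a time recalls Lipshitz's treatment of linear divisibilities [Lip78], for which doubly exponential solutions are also needed [LOW15]. That theory was recently shown NEXP-complete [BCP26]. Our lower bound follows the pattern of Haase's reductions from succinct quantified problems to Presburger arithmetic [Haa14]. It also uses repeated squaring and the classical packing of several equations into the digits of one. Its new ingredient is a gadget that makes jittered loops multiply.

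## 3 Preliminaries

### 3.1 Programs

Let $\mathbb P$ be a finite set of parameters, with a distinguished element $\epsilon$.

**Definition 1 (program).** A *program* is a finite directed multigraph with three distinct distinguished locations $\ell_0$, $\ell_{priv}$ and $\ell_f$, and no edge leaving $\ell_f$. Each edge is labeled by a pair $(f,c)$, where $f$ is an affine form over $\mathbb P$ with coefficients in $\mathbb N$, and $c\ge1$ is an integer. Under a valuation $v$, each traversal of the edge may take any time in $[v(f),\,v(f)+c\,v(\epsilon)]$.

We write `sleep(f)` for $(f,1)$. An ordinary instruction is `sleep(0)`. These are the two kinds of statement in [AS19], and an edge with $c>1$ can stand for a block of them. Data are either abstracted by nondeterminism or expanded into locations. A program is thus a PTA whose only clock is compared with $f$ and $f+c\epsilon$, and then reset, on every edge.

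A path from $\ell_0$ to $\ell_f$ is *private* if it visits $\ell_{priv}$, and *public* otherwise. We write $D_{priv}(v)$ and $D_{pub}(v)$ for the corresponding sets of durations.

**Definition 2 (opacity [AS19, DL26]).** A program is *fully opaque* under $v$ if $D_{priv}(v)=D_{pub}(v)$. It is *weakly opaque* under $v$ if $D_{priv}(v)\subseteq D_{pub}(v)$.

### 3.2 Integer programming

We identify a linear form $f$ on $\mathbb Z^d$ with its vector of integer coefficients. For a form, $\|f\|$ is the sum of the absolute values of its coefficients. For a point, $\|x\|$ is the maximum norm. Hence $|f(x)|\le\|f\|\,\|x\|$.

We use two classical results.

**Fact 1 ([GS78]; [Sch86, Theorem 17.1] with Hadamard's inequality).** Consider a system of linear equations and non-strict inequalities in $d$ variables. Suppose its forms have norm at most $\Lambda\ge d+1$, and its right-hand sides are integers of absolute value at most $\rho\ge1$. If it has an integer solution, it has one of norm at most $\Lambda^{d+2}\rho$.

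**Fact 2 ([Kan87]).** Feasibility of an integer program in $r$ variables is decidable in time $r^{O(r)}$ times a polynomial in its bit size.

## 4 The sleep-tuning problem

Let $\mathbb D$ be $\mathbb N$ or $\mathbb Q_{\ge0}$.

> **Sleep-Tuning Problem**
>
> INPUT: A program, and a conjunction $K$ of strict or non-strict linear inequalities over $\mathbb P$ with integer coefficients. Numbers are written in binary.
>
> PROBLEM: Is there a valuation $v:\mathbb P\to\mathbb D$ that satisfies $K$, has $v(\epsilon)>0$, and makes the program fully opaque?

The constraint $K$ can fix $\epsilon$, impose minimal waiting times, or relate different sleeps. All our results hold for both choices of $\mathbb D$, and also with weak opacity in place of full opacity. We write $n$ for the input size.

**Example 1.** Fix $\epsilon=1$. After one instruction that tests the secret, the public branch executes `sleep(p)` one or more times. The private branch either does the same, or executes `sleep(q)` followed by arbitrarily many instructions. Then
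$$D_{pub}=\bigcup_{k\ge1}[kp,\;kp+k+1],\qquad D_{priv}=D_{pub}\cup[q,\infty).$$
The $k$-th interval meets the next one iff $k\ge p-1$. For an integer $p\ge2$, the program is therefore opaque iff $q\ge p(p-1)$. In particular, the solutions do not form a finite union of polyhedra.

## 5 Decidability

### 5.1 Representing durations

Let $d=|\mathbb P|+1$. We represent a valuation by a vector $x\in\mathbb N^d$ consisting of a common denominator $x_0\ge1$ and the numerators. When $\mathbb D=\mathbb N$, we require $x_0=1$. Multiplying constant terms by $x_0$ turns all affine forms into linear forms. It also multiplies all durations by $x_0$, which does not affect opacity. We view $\epsilon$ as a coordinate form.

We call $x$ *admissible* if it meets these requirements, satisfies $K$, and has $\epsilon(x)\ge1$. A *solution* is an admissible vector under which the program is opaque.

A *formal interval* is a pair $I=(l,c)\in\mathbb N^d\times\mathbb N$. Its value at $x$ is
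$$I(x)=[l(x),\;l(x)+c\,\epsilon(x)].$$
For a set $S$ of formal intervals, $S(x)$ is the union of their values. Summing the labels along a path gives a formal interval whose value is the set of durations of that path. Let $S_{priv}$ and $S_{pub}$ be the sets obtained from private and public paths. Opacity then consists of one or two inclusions $S(x)\subseteq S'(x)$, where $\{S,S'\}=\{S_{priv},S_{pub}\}$.

The following is a standard form of Parikh's theorem.

**Lemma 1 (decomposition).** *There is a computable $B=2^{n^{O(1)}}$ such that $S_{priv}$ and $S_{pub}$ are finite unions of* components
$$L=\Big\{(b,c_0)+\sum_{h\in H}m_h\,(g_h,c_h)\;:\;m_h\in\mathbb N\Big\},$$
*where every $c_h\ge1$ and $\|b\|+c_0+\sum_h(\|g_h\|+c_h)\le B$.*

*Proof.* Add a flag recording whether $\ell_{priv}$ has been visited, and let $\nu$ be the number of vertices of the resulting graph. Consider each private (resp. public) path $\pi$ of length at most $\nu^2$. Take the component whose base is the label sum of $\pi$, and whose periods are the label sums of the simple cycles on the vertices of $\pi$. These cycles can be inserted into $\pi$ at will.

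Conversely, the first visits to vertices cut a longer path into at most $\nu$ pieces. One piece has more than $\nu$ edges, so it contains a simple cycle whose deletion keeps the set of visited vertices unchanged. We repeat this until the length is at most $\nu^2$. The bound follows because there are at most exponentially many simple cycles. ∎

We increase $B$ so that it is at least $d+1$ and at least the norm of every form in $K$. We call the elements of $H$ the *loops* of $L$, and set $\delta_h=g_h+\epsilon$. Note that $\|\delta_h\|\le B$.

For $m\ge1$, let $L_m$ be the part of $L$ in which all multiplicities $m_h$ are at most $m$. Let $S_m$ be the union of the $L_m$ over the components of $S$. Every $(l,c)\in S_m$ satisfies $\|l\|+c\le mB$.

### 5.2 Loops and bounded valuations

**Lemma 2 (loops).** *Let $x$ be admissible, $L$ a component with base form $b$, and $t$ a real number.*

1. *If $(t-b(x))\,\epsilon(x)\ge\delta_h(x)^2$ for some loop $h$ of $L$, then $t\in L(x)$.*
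2. *Let $m\ge1$ be an integer. If $t\in L(x)$ and $t-b(x)\le m\,\delta_h(x)$ for every loop $h$ of $L$, then $t\in L_{2m}(x)$.*

*Proof.* All forms are evaluated at $x$.

(1) Let $k=\lceil g_h/\epsilon\rceil$. For $j\ge k$, the interval obtained by taking only the loop $h$, $j$ times, has length at least $j\epsilon\ge g_h$. It therefore reaches the start of the next such interval. The right endpoints are unbounded, so these intervals cover $[b+kg_h,\infty)$. Finally, $kg_h\le\delta_h^2/\epsilon$.

(2) Take an interval of $L$ containing $t$, and suppose that some $m_h$ exceeds $2m$. Then $2mg_h\le t-b\le m(g_h+\epsilon)$. Hence $g_h\le\epsilon$ and $t\le b+2m\epsilon$. Lowering $m_h$ to $2m$ does not increase the left endpoint, and leaves the right endpoint at least $b+2m\epsilon$. So the interval still contains $t$. Repeat this for every such loop. ∎

For an integer $G\ge1$, we call $x$ *$G$-bounded* if $\|x\|\le G\,\epsilon(x)$.

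**Lemma 3 (bounded valuations).** *Let $x$ be admissible and $G$-bounded. Put $m=2(BG)^2$ and $T=m\,\epsilon(x)$. For $S\in\{S_{priv},S_{pub}\}$:*

1. *$S(x)\cap[0,T]=S_{2m}(x)\cap[0,T]$.*
2. *$S(x)$ contains $(T,\infty)$ if some component of $S$ has a loop, and is disjoint from it otherwise.*

*Moreover, if $x$ is a solution, then there is a solution of norm at most $(4mB)^{d+2}$.*

*Proof.* Item 1 follows from Lemma 2(2). The values $b(x)+c_0\epsilon(x)$ and $\delta_h(x)$ are at most $BG\epsilon(x)$, so item 2 follows from Lemma 2(1).

Consider an integer vector that gives the same sign as $x$ to every form of norm at most $4mB$, and that has denominator $1$ if $\mathbb D=\mathbb N$. It is admissible and $G$-bounded. It also orders $0$, $T$ and the endpoints of the intervals of $(S_{priv})_{2m}$ and $(S_{pub})_{2m}$ as $x$ does. By items 1 and 2, it is a solution whenever $x$ is. Each sign condition reads $f\ge1$, $f=0$ or $f\le-1$, so Fact 1 gives such a vector of the stated norm. ∎

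### 5.3 Compressing a solution

It remains to show that some solution is $G$-bounded for a controlled $G$. This is the main step.

**Proposition 1 (compression).** *If there is a solution, then there is a $G$-bounded solution with $G\le B^{2^{O(d^3)}}$.*

*Proof.* For an integer $N\ge B$, define
$$C=N^{d+3},\qquad \Lambda=C^{2d+3},$$
$$a_0=C,\qquad \lambda_i=\Lambda C+(Ba_i)^2,\qquad a_{i+1}=a_i+\Lambda^{d+2}\lambda_i,$$
$$G=a_d,\qquad m=2(BG)^2,\qquad M=2mB,\qquad N^+=(C\Lambda M)^3.$$
Since $a_{i+1}\le\Lambda^{d+5}a_i^2$, we have $G\le N^+\le N^{2^{O(d)}}$.

Fix a solution $x$. Let $\epsilon(x)=\sigma_0<\sigma_1<\dots<\sigma_s$, with $s<d$, be the distinct values of the coordinates of $x$ that are at least $\epsilon(x)$.

**Step 1: separating small forms from large ones.** Let $V_i(N)$ be the rational span of the integer forms $f$ with $\|f\|\le N$ and $|f(x)|\le N\sigma_i$. These spaces grow with $N$, and their dimensions add up to at most $d^2$. Iterating $N\mapsto N^+$ from $N=B$ at most $d^2$ times, we find $N\le B^{2^{O(d^3)}}$ such that $V_i(N)=V_i(N^+)$ for all $i$.

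Fix this $N$ and write $V_i=V_i(N)$. Then $V_0\subseteq\dots\subseteq V_s=\mathbb Q^d$. The space $V_i$ contains every coordinate form whose value at $x$ is at most $\sigma_i$.

Choose a basis of $V_i$ among its generators, and apply Fact 1 to the equations $f(z)=f(x)$ for $f$ in this basis. This gives an integer vector $z_i$ with $\|z_i\|\le C\sigma_i$ that agrees with $x$ on $V_i$. For integer forms $f$, we obtain:

- **(S)** If $f\in V_i$, then $|f(x)|\le C\|f\|\sigma_i$.
- **(L)** If $f\notin V_i$ and $\|f\|\le N^+$, then $|f(x)|>N^+\sigma_i$.

Call $f$ *$i$-large* if $f\notin V_i$ and $f(x)>0$.

**Step 2: the new vector.** For $i<s$, consider the following system in $y$:

- $f(y)=0$ for $f$ in the chosen basis of $V_i$;
- $f(y)\ge1$ for every $i$-large $f$ with $\|f\|\le\Lambda$.

The integer vector $x-z_i$ satisfies it, by (L) and $N^+>\Lambda C$. Fact 1 thus gives an integer solution $y_i$ with $\|y_i\|\le\Lambda^{d+2}$. Put
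$$x'=z_0+\sigma_0\sum_{i<s}\lambda_iy_i .$$

Every $y_i$ annihilates $V_0$, so $x'$ and $x$ agree on $V_0$. In particular $\epsilon(x')=\sigma_0$. Also $\|x'\|\le G\sigma_0$.

Let $f$ be $i$-large with $\|f\|\le\Lambda$. Then $f(y_i)\ge1$. Moreover $f(y_k)\ge0$ for all $k$, since either $f\in V_k$ or $f$ is $k$-large. Hence
$$f(x')\ge(\lambda_i-\Lambda C)\sigma_0=(Ba_i)^2\sigma_0.\tag{1}$$
On the other hand, a form $\delta\in V_i$ vanishes on $y_k$ for all $k\ge i$. If $\|\delta\|\le B$, this gives
$$|\delta(x')|\le Ba_i\sigma_0.\tag{2}$$

Apply (1) with $i=0$ to $f$ or $-f$. Together with the agreement on $V_0$, this shows that every form of norm at most $\Lambda$ has the same sign at $x'$ as at $x$. So $x'$ is nonnegative, has a positive denominator, and satisfies $K$. If $\mathbb D=\mathbb N$, then $x_0=1\le\sigma_0$, so the denominator form lies in $V_0$ and $x'_0=1$. Thus $x'$ is admissible and $G$-bounded.

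**Step 3: long paths.** Inequality (1) concerns forms of norm at most $\Lambda$. The paths that matter at $x'$ have norm up to $M$, which is much larger. We extend (1) using the nonnegativity of their coefficients.

*Claim. Let $l,b\in\mathbb N^d$, with $\|l\|\le M$ and $\|b\|\le B$. If $l-b$ is $i$-large, then $(l-b)(x')\ge(Ba_i)^2\sigma_0$.*

Since $x'\ge0$, it suffices by (1) to find $l_0\le l$, coefficientwise, such that $l_0-b$ is $i$-large and has norm at most $\Lambda$.

The form $l$ has $d$ coefficients. Hence there is $\theta\in\{BC^{2r}:0\le r\le d\}$ such that no coefficient lies in $(\theta,C^2\theta]$. Write $l=l^-+l^+$, where $l^-$ keeps the coefficients that are at most $\theta$. Let $f=l^--b$, so that $\|f\|\le(d+1)\theta$.

Let $\sigma_k$ be the maximum of $\sigma_i$ and of the coordinates of $x$ in the support of $l^+$. Then $l^+\in V_k$ and $l^+(x)\le M\sigma_k$. There are two cases.

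- Suppose $f\notin V_k$. By (L), $|f(x)|>l^+(x)$. Since $f(x)+l^+(x)>0$, we get $f(x)>0$. As $V_i\subseteq V_k$, the form $f$ is $i$-large, and we take $l_0=l^-$.

- Suppose $f\in V_k$. Then $l-b\in V_k\setminus V_i$, so $k>i$ and $\sigma_k=x_j$ for some $j$ in the support of $l^+$. By (L) and (S),
$$N^+\sigma_i<(l-b)(x)\le2CM\sigma_k,$$
and therefore $\sigma_k>C\Lambda\sigma_i$. Obtain $l_0$ from $l^-$ by setting its $j$-th coefficient to $C^2\theta$. Then $l_0\le l$ and $\|l_0-b\|\le2C^2\theta\le\Lambda$. Applying (S) to $f$ gives
$$(l_0-b)(x)\ge\big(C^2-(d+1)C\big)\,\theta\,\sigma_k\ge\sigma_k>C\Lambda\sigma_i .$$
By (S) again, $l_0-b\notin V_i$. So $l_0-b$ is $i$-large.

This proves the claim.

**Step 4: inclusions are preserved.** Assume $S(x)\subseteq S'(x)$. We show that $S(x')\subseteq S'(x')$.

If $S$ has a loop, then $S(x)$ is unbounded, so $S'$ also has a loop. By Lemma 3, it therefore suffices to show that $I(x')\subseteq S'(x')$ for each $I=(l,c)\in S_{2m}$. Such an interval has $\|l\|+c\le M$.

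For a loop $h$ of a component of $S'$, let $\sigma_{i(h)}$ be the largest coordinate of $x$ in the support of $\delta_h$. This is well defined because the support contains $\epsilon$. We have $\delta_h\in V_{i(h)}$ and $\delta_h(x)\ge\sigma_{i(h)}$.

*Case A: some component $L$ of $S'$, with base form $b$, has a loop $h$ such that $l-b$ is $i(h)$-large.* The claim and (2) give
$$(l-b)(x')\,\epsilon(x')\ge\delta_h(x')^2 .$$
By Lemma 2(1), $I(x')\subseteq L(x')$.

*Case B: there is no such component.* For every component of $S'$ and each of its loops $h$, either $(l-b)(x)\le0$ or $l-b\in V_{i(h)}$. By (S), every $t\in I(x)$ then satisfies
$$t-b(x)\le\big(C(M+B)+M\big)\sigma_{i(h)}\le3CM\,\delta_h(x).$$
Since $t\in S'(x)$, Lemma 2(2) gives $J=(l',c')\in S'_{6CM}$ with $t\in J(x)$.

The intervals $I(x)$ and $J(x)$ meet, so $|(l-l')(x)|\le\max(c,c')\,\sigma_0$. Both $\|l-l'\|$ and $\max(c,c')$ are at most $M+6CMB\le N^+$. By (L), $l-l'\in V_0$.

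Consequently, passing from $x$ to $x'$ translates $I$ and $J$ by the same amount and preserves their lengths. The point $t+l(x')-l(x)$ thus lies in $J(x')$. As $t$ ranges over $I(x)$, this point ranges over $I(x')$.

The vector $x'$ does not depend on the inclusion considered. It is therefore a solution, for full as well as for weak opacity. ∎

Proposition 1 and Lemma 3 together give the following.

**Theorem 1 (small solutions).** *If an instance of the sleep-tuning problem has a solution, then it has one whose numerators and common denominator have at most $2^{O(d^3)}n^{O(1)}$ bits, where $d=|\mathbb P|+1$.*

### 5.4 The algorithm

Recall that $\mathrm{NEXP}^{\mathrm{NP}}$ is the class of problems decided in exponential time by alternating machines with one existential phase followed by one universal phase.

**Theorem 2 (decidability).** *The sleep-tuning problem is in $\mathrm{NEXP}^{\mathrm{NP}}$. For a fixed number of parameters, it is in $\Sigma_3^{\mathrm P}$.*

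*Proof.* Guess an admissible $x$ within the bound of Theorem 1. It is $\|x\|$-bounded; let $T$ be the corresponding threshold of Lemma 3. All intervals have integer endpoints. Hence, if an inclusion fails, it fails at some $t\in\frac12\mathbb N$ with $t\le T+1$. Choose such a $t$ universally.

It remains to test whether $t\in S_{priv}(x)$ and whether $t\in S_{pub}(x)$. In the flagged graph of Lemma 1, enumerate the connected sets of edges that touch the initial vertex. For each set, ask for positive edge counts that obey the flow equations of a path to the appropriate final vertex, and whose label sum $(l,c)$ satisfies $l(x)\le t\le l(x)+c\,\epsilon(x)$. This integer program has polynomially many variables and exponential bit size. By Fact 2, the whole test takes deterministic exponential time.

For fixed $d$, both $x$ and $t$ have polynomially many bits, and the two membership tests are in NP. This gives $\Sigma_3^{\mathrm P}$. ∎

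## 6 Hardness

We now show that the bound of Theorem 2 is tight. Throughout this section, $K$ fixes $\epsilon=1$, and every edge is a single `sleep`. The reduction has three parts:

1. We express a complete problem by linear equations with doubly exponential coefficients.
2. We force some parameters to approximate these coefficients.
3. We test the equations with one looping private branch.

### 6.1 A system of equations

We reduce from the following problem. The input is a Boolean circuit $\psi$ with $k$ inputs. It may contain gates that read one bit, at a $k$-bit address, from one of two tables $X,Y\in\{0,1\}^{2^k}$. The question is whether
$$\exists X\;\forall Y\;\exists\alpha\in\{0,1\}^k:\quad\psi^{X,Y}(\alpha)=1.\tag{3}$$

This problem is $\mathrm{NEXP}^{\mathrm{NP}}$-hard by the usual tableau construction (compare [Haa14]). The table $X$ holds the existential choices of a machine. The table $Y$ holds its universal choices and a purported computation table. The circuit checks whether $\alpha$ points to a local error in that table or to an accepting state. By padding, we assume that $k$ exceeds a sufficiently large constant and the number of gates.

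Put $q_j=2^{2^j}$, $Q=q_k$ and $R=Q^4$. We identify the tables with integers $0\le X,Y<Q$.

**Lemma 4.** *One can construct in polynomial time a system*
$$Az=\beta+Xe_0+Ye_1,\qquad z\in\mathbb N^r,\tag{4}$$
*with rows $0,\dots,m$, where $m\ge2$ and $e_0,e_1$ are unit vectors, such that:*

1. *for $0\le X,Y<Q$, the system is solvable iff $\psi^{X,Y}$ is satisfiable;*
2. *row $m$ reads $\sum_iz_i=Q^2$;*
3. *every other entry of $A$ and $\beta$ is given as a sum of terms $\pm1$ and $\pm q_j$ whose absolute values add up to at most $Q$.*

*Proof.* Rows $0$ and $1$ copy $X$ and $Y$ into variables. Ordinary gates are described by linear inequalities on $0/1$ variables.

For a gate reading the address $\eta_{k-1}\dots\eta_0$, let $n_k$ be the variable holding the table. For $j=k-1,\dots,0$, introduce variables $u_j,w_j,n_j$ with
$$n_{j+1}=q_ju_j+w_j,\qquad w_j\le q_j-1,$$
$$|n_j-w_j|\le q_j\eta_j,\qquad|n_j-u_j|\le q_j(1-\eta_j).$$
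By induction, $n_j<q_j$, and $n_j$ is the lower or upper half of $n_{j+1}$ according to $\eta_j$. Thus $n_0$ is the addressed bit.

Require the output of the circuit to be $1$, and turn inequalities into equations with slack variables. In a solution, every variable is at most $2Q$, and there are fewer than $Q/2$ variables. One more slack variable therefore lets us add row $m$. ∎

We pack the rows into base $R$ by setting
$$\omega_i=\sum_{e=0}^mA_{e,i}R^e,\qquad\gamma=\sum_{e=0}^m\beta_eR^e.$$
These numbers are positive, since row $m$ dominates. Each is given as a signed sum of polynomially many *monomials*, that is, products of polynomially many $q_j$.

### 6.2 The program

**Branches.** A *branch* $(f;g_1,\dots,g_p)$ is a location with self-loops `sleep(`$g_1$`)`, …, `sleep(`$g_p$`)`. It is entered by `sleep(f)` and left to $\ell_f$ by an ordinary instruction.

From $\ell_0$, an ordinary instruction leads to $\ell_{priv}$, and another leads to a location $\ell_{pub}$. Branches called *covers* can be entered from both locations. Branches called *targets* can be entered only from $\ell_{priv}$. A branch contributes the intervals
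$$f+\sum_iz_ig_i+[0,\,|z|+3],\qquad z\in\mathbb N^p,\quad|z|=\sum_iz_i .$$
Every public duration is also private. So both kinds of opacity say that the target intervals lie in the union of the cover intervals.

**Requests for products.** For each $0\le j\le k$ we keep a list of pairs $(a,a')$ of forms. A pair in list $j$ requests that $a'$ be close to $q_ja$. We call level $j$ *accurate* under a valuation if $|a'-q_ja|\le2q_j$ for all its pairs.

For a monomial $\mu=q_{j_1}\cdots q_{j_p}$ and a form $a$, define $\langle\mu,a\rangle$ as follows. Let $a^{(0)}=a$, create parameters $a^{(1)},\dots,a^{(p)}$, and add each pair $(a^{(i-1)},a^{(i)})$ to list $j_i$. Then $\langle\mu,a\rangle$ denotes $a^{(p)}$. If the levels involved are accurate, then
$$|\langle\mu,a\rangle-\mu a|\le\mu\,(2+1+\tfrac12+\cdots)=4\mu.\tag{5}$$

**Weights.** Let $U=\langle R^{m+3},5\rangle$. This parameter serves as a unit of time.

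For each $\omega$ among $\omega_1,\dots,\omega_r,\gamma,\gamma+QR,Q,R$, create a parameter $[\omega]$. The constraint $K$ equates it to the signed sum of the $\langle\mu,U\rangle$, over the monomials $\mu$ of $\omega$. We also create a parameter $\xi$, meant to equal $XU$, and put $\xi+U\le[Q]$ in $K$.

The monomials of each $\omega$ add up to at most $3Q^2R^m$, and $12Q^2R^m\le R^{m+1}$. So if all levels are accurate, (5) gives
$$U\ge R^{m+3},\qquad\big|[\omega]/U-\omega\big|\le R^{-2}.\tag{6}$$

**Levels.** For $j=k,k-1,\dots,1$, in this order, let $(a_1,a'_1),\dots,(a_{J_j},a'_{J_j})$ be the pairs in list $j$, and put $a_0=a'_0=0$. Create a parameter $\Delta_j$, and define
$$\tau_j=\langle q_{j-1}q_{j-1},\,5\Delta_j\rangle,\qquad g_j=(J_j+2)\tau_j,\qquad D_j=\langle q_{j-1}q_{j-1},\,g_j\rangle .$$
This adds just four pairs to list $j-1$. For every pair in list $0$, we put the equation $a'=2a$ in $K$.

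Define the starting times and the end time by
$$s_1=0,\qquad s_{j+1}=s_j+D_j+(J_j+1)\tau_j,\qquad\Theta=s_{k+1}+[\gamma+QR].$$
For $1\le j\le k$, the constraint $K$ requires $\Delta_j$ to be at least $4$, at least every form in list $j$, and at least $\Theta-s_{j+1}$.

The branches are as follows. In the first two rows, $1\le j\le k$, $0\le i\le J_j$, and the forms $a_i,a'_i$ come from list $j$.

| Role | Branch |
|---|---|
| cover $i$ of level $j$ | $(s_j+i\tau_j;\ g_j+a_i)$ |
| target $i$ of level $j$ | $(s_j+D_j+i\tau_j+a'_i;\ \text{no loop})$ |
| final cover | $(s_{k+1};\ [\omega_1],\dots,[\omega_r])$ |
| tail cover | $(\Theta;\ 0)$ |
| final target | $(s_{k+1}+\xi+[\gamma];\ [R])$ |

The tail cover contributes exactly $[\Theta,\infty)$. The whole construction takes polynomial time.

The idea is that target $i$ of level $j$ can only be hidden by the $q_j$-th iteration of cover $i$. By then, that cover has drifted by $q_ja_i$, and this drift must match $a'_i$. All later levels take place within one gap left by the covers of level $j$.

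### 6.3 Correctness

**Lemma 5 (multiplication).** *Let a nonnegative real valuation satisfy $K$ and make the program opaque. Then all levels are accurate, and for $1\le j\le k$ no cover of level $j$ meets $[s_{j+1},\Theta]$.*

*Proof.* Level $0$ is accurate by $K$. Let $j\ge1$, assume the statement for the earlier levels, and drop the index $j$ from $q,\tau,g,D,\Delta,J$. Since level $j-1$ is accurate and $q=q_{j-1}^2$, inequality (5) gives
$$\tau\ge q(5\Delta-4)\ge4q\Delta,\qquad D=qg+\rho\quad\text{with }|\rho|\le4q\le q\Delta .$$

For $0\le i\le J+1$ and $p\ge0$, define *slot* $(i,p)$ as the interval
$$s_j+pg+i\tau+[-q\Delta,\,2q\Delta].$$
Since $g=(J+2)\tau$ and $\tau>3q\Delta$, the slots are pairwise disjoint. We locate the relevant intervals among them.

- After $p\le q$ iterations, cover $i$ gives the interval $s_j+pg+i\tau+pa_i+[0,p+3]$. It lies in slot $(i,p)$, because $a_i\le\Delta$ and $q+3\le q\Delta$.
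- After more than $q$ iterations, a cover starts no earlier than $s_j+(q+1)g$. This is beyond slot $(J+1,q)$.
- The left endpoint $t_i=s_j+qg+i\tau+\rho+a'_i$ of target $i$ lies in slot $(i,q)$.
- The interval $[s_{j+1},\Theta]$ lies in slot $(J+1,q)$, because $\Theta-s_{j+1}\le\Delta$.

Hence no cover of level $j$ meets $[s_{j+1},\Theta]$.

Next, $s_j\le t_i<s_{j+1}\le\Theta$. The covers of earlier levels avoid $t_i$ by induction. The covers of later levels, the final cover and the tail cover start too late to contain it. Opacity thus forces $t_i$ to lie in the $q$-th iteration of cover $i$, that is,
$$0\le\rho+a'_i-qa_i\le q+3 .$$
For $i=0$ this says that $0\le\rho\le q+3$. Subtracting, we get $|a'_i-qa_i|\le q+3\le2q$, since $q\ge4$. ∎

**Proposition 2 (soundness).** *If a nonnegative real valuation satisfies $K$ and makes the program opaque, then (3) holds.*

*Proof.* By Lemma 5, the estimates (6) hold. In particular $0\le\xi/U\le Q-1+R^{-2}$.

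Fix an integer $0\le Y<Q$. Write $s_{k+1}+tU$ for the left endpoint of the final target after $Y$ iterations. By (6),
$$|t-(\xi/U+\gamma+YR)|\le Q/R^2 .$$
It follows that $t<\gamma+QR-1$, so this endpoint lies in $[s_{k+1},\Theta)$. By Lemma 5, only the final cover can contain it. Thus there is $z\in\mathbb N^r$ with
$$0\le tU-\sum_iz_i[\omega_i]\le|z|+3 .$$

We have $[\omega_i]/U\ge\frac34R^m$ and $t\le\frac32Q^2R^m$. Therefore $|z|\le2Q^2$. Using (6) again,
$$\Big|\sum_iz_i\omega_i-\gamma-YR-\frac{\xi}{U}\Big|\le\frac{4Q^2+Q+3}{R^2}<\frac14 .$$

Let $X$ be the integer nearest to $\xi/U$. It does not depend on $Y$, it satisfies $0\le X<Q$, and $\sum_iz_i\omega_i=\gamma+X+YR$. Equivalently,
$$\sum_{e=0}^mR^e\,(Az-\beta-Xe_0-Ye_1)_e=0 .$$
Each coefficient of this sum has absolute value at most $2Q^3+Q^2+Q<R$. The lowest nonzero one would have to be divisible by $R$, so they all vanish. Hence (4) is solvable for this $X$ and every $Y<Q$, and Lemma 4 gives (3). ∎

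**Proposition 3 (completeness).** *If (3) holds, then an integer valuation satisfies $K$ and makes the program opaque.*

*Proof.* Let $X$ witness (3). We make every requested product exact. Then $U=5R^{m+3}$ and $[\omega]=\omega U$. Set $\xi=XU$.

The lower bounds on $\Delta_j$ involve only these values and the parameters of levels greater than $j$. We can therefore choose $\Delta_k,\dots,\Delta_1$ in turn, as integers large enough to satisfy $K$.

Target $i$ of level $j$ has the same left endpoint as the $q_j$-th iteration of the corresponding cover, and is shorter. It is therefore covered.

Consider the final target after $Y$ iterations. If $Y\ge Q$, it lies in $[\Theta,\infty)$. If $Y<Q$, take a solution $z$ of (4). The corresponding interval of the final cover has the same left endpoint. Its length is $Q^2+3$, which is at least the length $Y+3$ of the target. ∎

Propositions 2 and 3 apply to both parameter domains and both kinds of opacity. With Theorem 2, they give our main result.

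**Theorem 3 (complexity).** *The sleep-tuning problem is $\mathrm{NEXP}^{\mathrm{NP}}$-complete, for integer or rational parameters, and for full or weak opacity. It remains hard when $K$ fixes $\epsilon=1$ and every edge is a single `sleep` or ordinary instruction.*

**Corollary 1 (large sleeps).** *For all sufficiently large $k$, there is a solvable instance of size polynomial in $k$, with $\epsilon=1$, in which every solution makes some sleep last at least $2^{2^k}$.*

*Proof.* Apply the reduction to a circuit that always outputs $1$. The instance is solvable by Proposition 3. In any solution, (6) gives $[\gamma]\ge U\ge Q$, and the final target begins with a sleep of at least $[\gamma]$. ∎

## 7 Conclusion

In the timing model of [AS19], with a common positive jitter, one can decide whether adjusting sleeps can remove a timing leak, however many sleeps there are. The problem is $\mathrm{NEXP}^{\mathrm{NP}}$-complete, and the smallest repair can be doubly exponential.

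**Theory.** Our upper bound needs every statement to have a width that is a fixed positive multiple of the same $\epsilon>0$. It says nothing about exact delays or unrelated jitters. Our lower bound uses the linear constraint $K$ and an unbounded number of parameters. We do not know the complexity when $K$ only fixes $\epsilon$, nor whether the $\Sigma_3^{\mathrm P}$ bound for a fixed number of parameters is tight.

**Applications.** We have not implemented the procedure, and the bound of Theorem 1 is too large to be used directly. Lemma 3 suggests a practical approach. For each $G$, the existence of a $G$-bounded solution is a question of linear arithmetic, so one can try increasing values of $G$. Proposition 1 shows that this search may stop at a computable point, even when no repair exists.
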